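# Telescoping Proof of the Finite-Approximation-Error Bound for Discrete-Time Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the error bound of Liu and Wei for iterative adaptive dynamic programming (ADP) on deterministic, undiscounted problems. Three conditions are assumed. Each computed iterate is at most σ times the exact update, the optimal cost of the next state is at most γ times the utility, and the initial function is at most δ times the optimal cost. The errors are summed along one optimal trajectory, where they telescope. For 1 ≤ σ < (γ+1)/γ, the upper limit of the iterates is at most σ/(1−γ(σ−1)) times the optimal cost, and this bound is approached geometrically. Two examples show that the constants cannot be improved under these conditions and that the upper limit cannot be replaced by a limit.**

***Index Terms*—Adaptive dynamic programming (ADP), approximation errors, nonlinear systems, optimal control, value iteration.**

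## I. INTRODUCTION

The optimal cost of a nonlinear control problem can rarely be found in closed form. Adaptive dynamic programming (ADP), which goes back to Werbos [11], approximates it, often by value iteration. Convergence of exact value iteration without discounting was studied in [1] and [2], and stopping criteria were recently analyzed in [4]. In 2006, Lincoln and Rantzer [6] obtained a geometric rate when the optimal cost of the next state is at most a fixed multiple of the utility.

In practice, every iteration introduces an error. In 2013, Liu and Wei [8, Theorems 3.2 and 3.3] bounded the accumulated effect of multiplicative errors under the condition of [6]. They also found a threshold on the error below which their bound stays finite. Related estimates appear in [7] and [10]. Heydari [5] treated a different error model, in which the error is at most a fraction of the utility at zero control.

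The proofs of the Liu–Wei bound known to us rest on the balancing device of [6]. A multiple of the hypothesis is added inside the minimum, with the multiplier tuned so that the utility and the optimal cost receive equal coefficients. The resulting coefficient is then carried through an induction on the iteration index.

We show that this device is unnecessary. First, along an optimal trajectory the utility is a difference of two optimal costs, and substituting this difference into the hypotheses gives the bound as a telescoping sum. Second, summing a geometric series gives the threshold and the asymptotic constant of [8]. Finally, we show that these results are sharp. One point of the original statement must be corrected. It is written with a limit of the iterates, but that limit need not exist. We prove it with the upper limit, which is also what the argument in [8] establishes.

Comparison with the optimal policy is an existing idea. It is standard for discounted approximate value iteration; see Munos [9]. The closest result we know is that of Granzotto *et al.* [3, Theorem 2] for exact, undiscounted policy iteration. They bound the error at iteration $i$ by the initial error at the $i$th state of an optimal trajectory. Our contribution is to carry multiplicative errors through this comparison and to observe that the whole Liu–Wei bound follows. No result of these papers is used in our proofs.

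Section II states the problem. Section III describes the algorithm and contains the proof. Section IV gives the two examples, and Section V concludes.

## II. PROBLEM STATEMENT

Consider the system

$$x_{k+1}=F(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$

with utility function $U$ and optimal performance index function

$$J^*(x_0)=\inf_{u_0,u_1,\ldots}\ \sum_{k=0}^{\infty}U(x_k,u_k). \tag{2}$$

We keep two parts of the setting of [8].

*Assumption 1:* The function $U$ is nonnegative and continuous.

*Assumption 2:* The function $J^*$ is finite, and a control $u^*(x)$ attains the minimum in the Hamilton–Jacobi–Bellman (HJB) equation

$$J^*(x)=\min_u\{U(x,u)+J^*(F(x,u))\}. \tag{3}$$

Liu and Wei also assume controllability, a Lipschitz $F$ with $F(0,0)=0$, feedback laws vanishing at the origin, and a positive definite $U$. Our proofs need none of these. Our examples satisfy all of them.

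## III. PROPERTIES OF THE ITERATIVE ADP ALGORITHM ALONG AN OPTIMAL TRAJECTORY

### A. The Algorithm and Its Error Conditions

Starting from $\hat V_0$, the algorithm of [8] computes, for $i=0,1,\ldots$,

$$\hat v_i(x)=\arg\min_u\{U(x,u)+\hat V_i(F(x,u))\}+\rho_i(x), \tag{4}$$

$$\hat V_{i+1}(x)=U(x,\hat v_i(x))+\hat V_i(F(x,\hat v_i(x)))+\pi_i(x). \tag{5}$$

Here $\rho_i$ and $\pi_i$ are approximation errors. As in [8], the functions $\hat V_i$ are taken to be finite and nonnegative. The error-free update of $\hat V_{i-1}$ is

$$\Gamma_i(x)=\min_u\{U(x,u)+\hat V_{i-1}(F(x,u))\},\qquad i\ge1. \tag{6}$$

The hypotheses are that there are finite constants $\sigma\ge1$, $\gamma>0$ and $\delta\ge1$ such that, for all $x$, $u$ and $i\ge 1$,

$$\hat V_i(x)\le\sigma\,\Gamma_i(x), \tag{7}$$

$$J^*(F(x,u))\le\gamma\,U(x,u), \tag{8}$$

$$\hat V_0(x)\le\delta\,J^*(x). \tag{9}$$

These are conditions (29)–(31) of [8], without the requirement $\hat V_0\ge J^*$.

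### B. Error Bound and Convergence Properties

Put

$$r=\frac{\gamma\sigma}{\gamma+1},\qquad c_i=1+(\sigma-1)\sum_{k=0}^{i-1}r^k+(\delta-1)r^i, \tag{10}$$

where an empty sum is zero.

**Theorem 3.1:** Under Assumptions 1 and 2 and conditions (7)–(9), every $i\ge0$ and every $x$ satisfy

$$\hat V_i(x)\le c_i\,J^*(x). \tag{11}$$

In particular, the bound of [8, Theorem 3.2] holds:

$$\hat V_i(x)\le\sigma\left(1+\sum_{j=1}^{i}\frac{\gamma^j\sigma^{j-1}(\sigma-1)}{(\gamma+1)^j}+\frac{\gamma^i\sigma^i(\delta-1)}{(\gamma+1)^i}\right)J^*(x). \tag{12}$$

*Proof:* Fix $i$ and $x$. Follow the optimal trajectory $x_0=x$, $x_{k+1}=F(x_k,u^*(x_k))$, and write

$$J_k=J^*(x_k),\qquad e_k=\hat V_{i-k}(x_k)-J_k\qquad(0\le k\le i).$$

By (3),

$$U(x_k,u^*(x_k))=J_k-J_{k+1}. \tag{13}$$

Substituting (13) into (8) gives $(\gamma+1)J_{k+1}\le\gamma J_k$, so

$$\sigma^kJ_k\le r^kJ_0. \tag{14}$$

Taking $u=u^*(x_k)$ in (6) and using (7) and (13) gives $\hat V_{i-k}(x_k)\le\sigma(J_k+e_{k+1})$, that is,

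$$e_k-\sigma e_{k+1}\le(\sigma-1)J_k\qquad(0\le k<i). \tag{15}$$

Multiply (15) by $\sigma^k$ and sum. The left side telescopes to $e_0-\sigma^ie_i$, and $e_i\le(\delta-1)J_i$ by (9). Hence

$$\hat V_i(x)-J^*(x)\le(\sigma-1)\sum_{k=0}^{i-1}\sigma^kJ_k+(\delta-1)\sigma^iJ_i. \tag{16}$$

Inserting (14) proves (11). The coefficient in (12) equals

$$1+(\sigma-1)\sum_{k=0}^{i}r^k+\sigma(\delta-1)r^i=c_i+(\sigma-1)\delta r^i\ge c_i,$$

so (12) follows. ∎

We now obtain the conclusion of [8, Theorem 3.3], together with its rate.

**Theorem 3.2:** In addition to the hypotheses of Theorem 3.1, suppose that

$$1\le\sigma<\frac{\gamma+1}{\gamma}, \tag{17}$$

and let $c=\sigma/(1-\gamma(\sigma-1))$. Then, for all $i$ and $x$,

$$\hat V_i(x)\le\big(c+(\delta-c)r^i\big)J^*(x), \tag{18}$$

and therefore

$$\limsup_{i\to\infty}\hat V_i(x)\le c\,J^*(x)=\sigma\left(1+\frac{\gamma(\sigma-1)}{1-\gamma(\sigma-1)}\right)J^*(x). \tag{19}$$

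The distance from $\hat V_i(x)$ to the interval $[0,cJ^*(x)]$ is at most $\delta r^iJ^*(x)$. It thus tends to zero uniformly on $\mathbb R^n$ relative to $J^*$, and uniformly in the ordinary sense on every bounded set.

*Proof:* Condition (17) gives $r<1$, and

$$1+\frac{\sigma-1}{1-r}=1+\frac{(\sigma-1)(\gamma+1)}{1-\gamma(\sigma-1)}=c.$$

Summing the geometric series in (10) therefore yields $c_i=c+(\delta-c)r^i$. This proves (18), (19) and the distance estimate. By (3) and (8), $J^*(x)\le(1+\gamma)U(x,0)$, so $J^*$ is bounded on bounded sets. ∎

*Remark 3.1:* The proof uses one control at each state. No multiplier has to be found, and no formula has to be guessed and then verified. Each term of (11) also has a meaning. The relative error $\sigma-1$ made $k$ iterations ago has been amplified by $\sigma^k$. It is paid at a state where the optimal cost has shrunk to at most $(\gamma/(\gamma+1))^k$ times its initial value. Condition (17) says that this familiar Lyapunov decay outweighs the amplification. The small gain of (11) over (12) arises only because the induction in [8] starts from $\sigma\delta$ rather than $\delta$.

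*Remark 3.2:* Attainment of the minimum in (3) is only a convenience. Without it, choose controls with $U(x_k,u_k)\le J_k-J_{k+1}+\varepsilon$. The right sides of (14) and (15) then increase by at most $\sigma^k\gamma\varepsilon$ and $\sigma\varepsilon$, respectively. Letting $\varepsilon\to0$ with $i$ fixed gives (11) again.

*Remark 3.3:* Inequality (16) does not use (8). Suppose, in place of (8), that $J_k\le C\lambda^kJ_0$ for all $k\ge0$ along the optimal trajectory from $x$, where $0\le\sigma\lambda<1$. Then (16) gives

$$\limsup_{i\to\infty}\hat V_i(x)\le\left(1+\frac{C(\sigma-1)}{1-\sigma\lambda}\right)J^*(x).$$

## IV. EXAMPLE STUDIES

The proof is complete. The two examples below show that its conclusions cannot be strengthened under the hypotheses of [8].

Given $\gamma>0$, let $q=\gamma/(\gamma+1)$, choose $M\ge\max\{1,1/\gamma\}$, and consider the scalar problem

$$F(x,u)=qx+u,\qquad U(x,u)=(1-q)|x|+M|u|. \tag{20}$$

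Here $J^*(x)=|x|$. Indeed, the zero control costs $|x|$. Conversely, $U(x,u)\ge|x|-|F(x,u)|$, and every trajectory of finite cost tends to zero, so no control sequence costs less. Condition (8) holds because

$$|qx+u|\le q|x|+|u|\le\gamma U(x,u).$$

*Example 4.1 (Sharpness):* Take $\hat V_0(x)=\delta|x|$, $\rho_i=0$ and $\pi_i=(\sigma-1)\Gamma_{i+1}$, so that (7) and (9) are equalities. For $a\ge0$, the triangle inequality gives

$$\min_u\{M|u|+a|qx+u|\}=q\min\{a,M\}\,|x|,$$

with the minimum attained at $u=0$ or $u=-qx$. Hence $\hat V_i(x)=a_i|x|$, where

$$a_0=\delta,\qquad a_{i+1}=\sigma(1-q)+r\min\{a_i,M\}. \tag{21}$$

By (10), $c_0=\delta$ and $c_{i+1}=\sigma(1-q)+rc_i$. Thus $a_i=c_i$ whenever $c_0,\ldots,c_{i-1}\le M$. For any given $i$, equality therefore holds in (11) once $M$ is large enough.

If (17) holds, take also $M\ge\max\{\delta,c\}$. Then (18) is an equality for every $i$, and (19) is an equality too. When $\delta>c$, the excess $\hat V_i(x)-cJ^*(x)=(\delta-c)r^i|x|$ is unbounded in $x$. Ordinary uniform convergence therefore cannot be claimed on the whole state space.

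If $\sigma\ge(\gamma+1)/\gamma$, then $r\ge1$ and $c_i\to\infty$. So $a_i$ eventually exceeds $M$, and from the next step on it equals $\sigma(1-q)+rM>M$. Since $M$ can be arbitrarily large, no bound on $\limsup_i\hat V_i/J^*$ can then depend only on $\gamma$, $\sigma$ and $\delta$.

*Example 4.2 (The limit need not exist):* Heydari [5] remarks that bounded approximate iterates may oscillate. This does happen under the hypotheses of [8]. In (20), take any $\sigma>1$ satisfying (17) and any $\varepsilon>0$, and set

$$\hat V_i(x)=\begin{cases}|x|,& i\text{ even},\\ |x|+\min\{(\sigma-1)|x|,\varepsilon\},& i\text{ odd}.\end{cases}$$

This sequence is generated by (4) and (5) with $\rho_i=0$ and $\pi_i=\hat V_{i+1}-\Gamma_{i+1}$. Since $J^*\le\hat V_i\le J^*+\varepsilon$ for every $i$, equations (3) and (6) give $J^*\le\Gamma_i\le J^*+\varepsilon$. Consequently,

$$\hat V_i\le\sigma J^*\le\sigma\Gamma_i,\qquad|\pi_i|\le\varepsilon,\qquad\hat V_0=J^*.$$

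All the hypotheses hold, with errors as small as desired. Yet $\hat V_i(x)$ has no limit at any $x\ne0$. The limit in [8, eq. (38)] must therefore be read as an upper limit, as in (19).

## V. CONCLUSION

Under conditions (7)–(9), the error bound of Liu and Wei follows from one telescoping sum along an optimal trajectory. When $\sigma<(\gamma+1)/\gamma$, a geometric series then bounds the upper limit of the iterates by their constant times the optimal cost. A scalar system shows that neither the constant nor the threshold can be improved under these conditions, and that the iterates themselves may oscillate.
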